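# A Short Proof of the Error Bound for Box Thirding

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the main error bound for Box Thirding (B3), the anytime best arm identification algorithm of Hwang and Park. It uses two counting arguments, Chernoff's bound and a one-line inequality. The exponent in the original theorem is printed with a maximum and quoted in the original appendix with a minimum. We show that the version with the maximum is false. We prove the version with the minimum, without a prefactor; its constant depends on a lower bound for $\epsilon$, and this is unavoidable. A separate extension of the proof gives the sharp worst-case exponent for fixed $\epsilon$, and so determines when the printed maximum is valid.

## 1 Introduction

In Best Arm Identification (BAI), a learner samples from $N$ unknown reward distributions and recommends one whose mean should be close to the largest. An anytime learner must have a recommendation ready after any number $T$ of pulls. When $T$ is small compared with $N$, it must divide its pulls between meeting new arms and testing those it has met.

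Hwang and Park [1] designed B3 for this setting. Their main theorem (Theorem 4.3 in [1]) asserts that, under their data-poor condition, the recommended arm $a_T$ satisfies

$$
\mathbb P(\mu_1-\mu_{a_T}>\epsilon)\le \exp\Big\{-\Omega\Big(\max\{N_{\epsilon/2},\epsilon^2\}\,\frac TN\Big)\Big\},\tag{1}
$$

where $N_{\epsilon/2}$ counts the $\epsilon/2$-best arms. Their argument adds two error probabilities and so leads to the smaller of two exponents. Accordingly, their Appendix D quotes the theorem with a minimum, and the statement to be proved is

$$
\mathbb P(\mu_1-\mu_{a_T}>\epsilon)\le \exp\Big\{-\Omega\Big(\min\{N_{\epsilon/2},\epsilon^2\}\,\frac TN\Big)\Big\}.\tag{2}
$$

We do not prove (1) in general, because it is false (Proposition 4.7).

Our proof of (2) views B3 as a binary counter. Each comparison removes two arms from one level and adds one to the next. A conserved weight then shows that $T=\mathcal O(2^L)$, where $L$ is the highest level reached. Each of the first $2^L$ draws is joined to the output by a non-random chain of three-arm comparisons, and we follow one such chain. We need no analysis of Sequential Halving, no recursion for the sizes of the levels and no error-function estimate.

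Section 3 recalls the algorithm. Sections 4.2–4.4 state the theorem and its ingredients, and Appendix A contains the whole proof. Section 4.5 and Appendix B concern (1) and are not needed for (2). No result of [1] is used.

## 2 Preliminaries

### 2.1 Setup and Notations

The arms have means $\mu_1>\mu_2\ge\dots\ge\mu_N$. Rewards are independent and 1-sub-Gaussian. By Chernoff's bound, the average $X$ of $n$ rewards of arm $i$ satisfies, for $t>0$,

$$
\mathbb P(X>\mu_i+t)\le e^{-nt^2/2},\qquad \mathbb P(X<\mu_i-t)\le e^{-nt^2/2}.\tag{3}
$$

Arm $i$ is *$\epsilon$-best* if $\mu_1-\mu_i<\epsilon$, and $N_\epsilon$ is the number of such arms. We abbreviate $m=N_{\epsilon/2}$.

Let $r\approx1.728$ solve $r+r^{3/2}=4$, and put $n_l=\lceil r^l\rceil$. We use only that $1<r<7/4$.

### 2.2 Related Work

**The original analysis.** The argument in [1] has three parts. A hypergeometric calculation bounds the chance of missing all good arms. A two-sided recursion with logarithmic corrections estimates the number of candidates. Finally, a bound for Sequential Halving [2] is derived and its method is carried over to B3. We keep two ideas from [1]: splitting $\epsilon$ between inclusion and estimation, and the observation that B3 promotes about half of each level.

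**Elimination and knockout.** Allowing a summable loss of mean at each level is the idea of Median Elimination [3]. Tournaments with more accurate later rounds appear in [4, 5], and multi-level streaming versions in [6, 7]. Our estimation step is this standard argument, in a form closest to [5]. Our budget count is an instance of the potential method of amortized analysis [8].

**Many good arms.** Zhao et al. [9] show that the error exponents of Sequential Halving and its bracketed version grow with the number of good arms. The induction in Appendix B is the usual recursion for percolation on a tree; see Lyons [10]. Leucci and Liu [11] use a related recursion for noisy knockout tournaments.

## 3 The Box Thirding Algorithm

### 3.1 Box Operations

Throughout, B3 means Algorithm 2 of [1]. We do not treat the variant in their Appendix A, which is intended for budgets that are not data-poor.

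B3 keeps boxes $\mathrm{Box}(l,j)$, $l,j\ge0$, each of capacity three. An arm *enters level $l$* by being pulled $n_l$ times and placed in $\mathrm{Box}(l,0)$. Its *score* is the average of these $n_l$ rewards; samples from lower levels are not reused [1, Section 6]. There are two operations.

- **Draw.** A uniformly random arm not drawn before enters level $0$.
- **Arrange.** A full $\mathrm{Box}(l,j)$ is emptied. The arm with the highest score enters level $l+1$, the middle arm moves with its score to $\mathrm{Box}(l,j+1)$, and the last arm is discarded. Ties are broken by any fixed rule.

B3 chooses its next operation by looking only at how many arms the boxes hold. Hence **the sequence of operations is deterministic**. We need nothing else about their order.

Let $T\ge1$ be the number of pulls made. If the last operation is unfinished, we leave the boxes as they were before it. Let $L$ be the highest level entered. The output $a_T$ is the arm with the highest score in $\mathrm{Box}(L,0)$. This box has never been arranged, so it holds every arm that has entered level $L$.

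### 3.2 Matches and Routes

Divide the arms entering level $l$, in order of arrival, into groups of three. Call the $g$-th group *match $(l,g)$*. It is *played* when $\mathrm{Box}(l,0)$ is arranged for the $g$-th time. Its *winner* is its highest-scoring arm, and its *parent* is the match that the winner joins. The one, two or three arms in $\mathrm{Box}(L,0)$ form the *final* match, whose winner is $a_T$.

The *route* of the $p$-th draw starts at match $(0,\lceil p/3\rceil)$ and passes from each played match to its parent. Routes are deterministic, although the arms found along them are random.

We generate in advance a uniform ordering of the arms and independent scores $X_{i,l}$ for all arms $i$ and levels $l$. Let $\mathcal F_l$ be generated by the ordering and the scores of levels below $l$. Arms never move down, so $\mathcal F_l$ determines the members of each match at level $l$. The scores $X_{i,l}$ are independent of $\mathcal F_l$.

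## 4 Theoretical Analysis

### 4.1 Candidate Set and Data-poor Condition

Given the order of the draws, the *candidate set* of [1] consists of the arms that can be returned for some reward distributions. Its size is denoted by $c_0$, and $c_0\le T$. The *data-poor condition for $\epsilon$* is $c_0\le N-N_\epsilon$. Our upper bounds hold after every pull that B3 makes, and in particular under this condition.

### 4.2 Main Result

Fix a sufficiently small absolute constant $\kappa\in(0,1]$ and put

$$
y=e^{-\kappa\epsilon^2},\qquad \theta_l=\prod_{k=1}^{l}(1-y^k)^3,\qquad \theta(\epsilon)=\lim_{l\to\infty}\theta_l ,
$$

with $\theta_0=1$. The function $\theta(\epsilon)$ is increasing, and it is positive because $\sum_k y^k<\infty$.

**Theorem 4.1.** *For every $\epsilon>0$, B3 satisfies*

$$
\mathbb P(\mu_1-\mu_{a_T}>\epsilon)\le\exp\Big\{-\frac{\theta(\epsilon)}{122}\,\min\{N_{\epsilon/2},\kappa\epsilon^2\}\,\frac TN\Big\}.
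$$

*Thus, for any $\epsilon_0>0$, (2) holds for all $\epsilon\ge\epsilon_0$ with a constant depending only on $\epsilon_0$.*

The proof, in Appendix A.3, combines two facts:

- The routes of the first $\Omega(T)$ draws reach the final match (Section 4.3).
- Little mean reward is lost along one route (Section 4.4).

The dependence on $\epsilon_0$ can be exchanged for a prefactor.

**Corollary 4.2.** *There is an absolute constant $c>0$ such that, for every $\epsilon>0$,*

$$
\mathbb P(\mu_1-\mu_{a_T}>\epsilon)\le 2\exp\big\{-c\min\{N_{\epsilon/2},\epsilon^2\}\,T/N\big\}.
$$

Proposition 4.7(b) shows that an absolute constant and prefactor $1$ cannot be had together.

### 4.3 Inclusion of the Early Draws

An arm drawn late may still be waiting at a low level when the budget ends, however good it is. We therefore work with early draws only.

**Lemma 4.3.** *At least $2^L$ arms are drawn, and the routes of the first $2^L$ draws reach the final match. In particular, $2^L\le\min\{N,T\}$.*

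**Lemma 4.4.** $T\le122\cdot2^L$.

Both statements are deterministic. They are proved in Appendix A.1.

### 4.4 Misidentification Along a Route

Given numbers $\eta_l\in(0,1)$, put $t_l=\sqrt{2\ln(1/\eta_l)/n_l}$. A played or final match at level $l$ is *accurate* if its winner's mean is within $2t_l$ of the largest mean in the match. The winner of a match belongs to its parent. So if a draw yields arm $i$, and its route reaches the final match and consists of accurate matches, then

$$
\mu_{a_T}\ge\mu_i-2\sum_{l=0}^L t_l.\tag{4}
$$

**Lemma 4.5.** *Given $\mathcal F_l$, a played or final match at level $l$ is accurate with probability at least $(1-\eta_l)^3$.*

The next inequality moves this factor into an exponent. It is the reason no prefactor appears.

**Lemma 4.6.** *If $z\ge0$, $0\le u\le1$ and $0\le\eta\le ue^{-z}$, then*

$$
(1-\eta)^3(1-e^{-z})\ge1-e^{-(1-u)^3z}.
$$

The proofs are in Appendix A.2.

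### 4.5 When the Maximum Is Valid

Put $\gamma=\log_2r\approx0.789$. Two examples explain the differences between (1) and Theorem 4.1. Both satisfy the data-poor condition.

**Proposition 4.7.**

*(a) Let $\epsilon>0$, $1\le m\le N/4$ and $1\le T\le N/2$. There is an instance with $N_{\epsilon/2}=m$ on which*

$$
\mathbb P(\mu_1-\mu_{a_T}>\epsilon)\ge\exp\big\{-C\min\{mT/N,\ (1+\epsilon^2)T^\gamma\}\big\},
$$

*where $C$ is absolute. Taking $m=N/4$, $T=N/2$ and $N\to\infty$ refutes (1), even with a constant depending on $\epsilon$.*

*(b) No single constant makes (2) hold for all $\epsilon>0$.*

Following all the early routes at once gives a matching upper bound.

**Theorem 4.8.** *There is an absolute constant $c>0$ such that, for every $\epsilon>0$,*

$$
\mathbb P(\mu_1-\mu_{a_T}>\epsilon)\le\exp\big\{-c\,\theta(\epsilon)\min\{N_{\epsilon/2}T/N,\ \epsilon^2T^\gamma\}\big\}.
$$

**Remark 4.9.** Fix $\epsilon$ and allow constants to depend on it. By Theorem 4.8, the printed bound (1) holds whenever $N_{\epsilon/2}T^{1-\gamma}/N$ is bounded. Since $T\le122N$, this includes all instances with $N_{\epsilon/2}\le N^\gamma$. When that ratio tends to infinity, (1) fails on the instances of Proposition 4.7(a).

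The proofs are in Appendix B.

## 5 Conclusion

The guarantee (2) follows from a conserved weight and a single chain of matches. The scores of deferred arms never have to be analyzed, because deferment affects only the counting. The same ingredients show that, for fixed $\epsilon$, the worst-case error exponent of B3 grows with the number of good arms until it reaches order $T^\gamma$, the sample size at the top level.

## Appendix A Proof of the Main Result

### A.1 Proofs of Section 4.3

**Proof of Lemma 4.3.** The case $L=0$ is immediate, so let $L\ge1$. At a moment when $\mathrm{Box}(l,0)$ has been arranged $g$ times, $\mathrm{Box}(l,j)$ has been arranged at most $g/3^j$ times. So at most $3g/2$ arms have entered level $l+1$.

Applied when match $(l,g)$ is played, this shows that its parent has index at most $\lceil g/2\rceil$. Applied at time $T$, it shows that each level has played at least twice as many matches as the next. Level $L-1$ has played at least one, so each level $l<L$ has played at least $2^{L-1-l}$.

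The first $2^L$ draws therefore exist and lie in matches of index at most $2^{L-1}$. By induction, at each level $l<L$ their routes visit matches of index at most $2^{L-1-l}$, all of which have been played. Hence the routes reach level $L$. ∎

**Proof of Lemma 4.4.** Give every arm held at level $l$ the weight $W_l$, where $W_0=1$ and $W_{l+1}=2W_l+n_{l+1}$. Then

$$
W_l=2^l\sum_{i\le l}n_i2^{-i}\le2^l\sum_{i\ge0}\big((7/8)^i+2^{-i}\big)=10\cdot2^l .
$$

A draw adds weight $1$, and an arrangement at level $l$ adds $W_{l+1}-2W_l=n_{l+1}$. So the total weight in the boxes equals the number of pulls used by finished operations.

We claim that every occupied $\mathrm{Box}(l,j)$ has $l+j\le L$. Let $j\ge1$ and put $s_k=1+3+\dots+3^{k-1}$. The boxes $(l,j-1),\dots,(l,0)$ have been arranged at least $1,3,\dots,3^{j-1}$ times, so at least $s_j$ arms have entered level $l+1$. If at least $s_k=3s_{k-1}+1$ arms have entered a level, then its first box, which holds at most three, has been arranged at least $s_{k-1}$ times. So at least $s_{k-1}$ arms have entered the next level. Iterating, at least $s_1=1$ arm has entered level $l+j$, which proves the claim.

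Thus level $l$ holds at most $3(L-l+1)$ arms. An unfinished operation uses at most $n_{L+1}\le2^{L+1}$ pulls, so

$$
T\le2^{L+1}+30\sum_{l=0}^L(L-l+1)2^l\le122\cdot2^L.\qquad∎
$$

### A.2 Proofs of Section 4.4

**Proof of Lemma 4.5.** Condition on $\mathcal F_l$, and let $b$ be an arm of largest mean in the match. Consider the event $X_{b,l}\ge\mu_b-t_l$ and, for each other member $i$, the event $X_{i,l}\le\mu_i+t_l$. These are at most three independent events, each of probability at least $1-\eta_l$ by (3). When all occur, a winner $i\ne b$ satisfies $\mu_i+t_l\ge X_{i,l}\ge X_{b,l}\ge\mu_b-t_l$. ∎

**Proof of Lemma 4.6.** We have

$$
1-(1-\eta)(1-e^{-z})=e^{-z}+\eta(1-e^{-z})\le e^{-z}(1+uz)\le e^{-(1-u)z}.
$$

The hypothesis is preserved when $z$ decreases, so this can be applied three times. ∎

### A.3 Proofs of Section 4.2

**Proof of Theorem 4.1.** Take $\eta_l=y^{l+2}$. Since $\kappa$ is small,

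$$
2\sum_l t_l\le2\epsilon\sqrt{2\kappa}\,\sum_{l\ge0}\sqrt{(l+2)r^{-l}}\le\epsilon/2 .
$$

Put $z=\min\{m,\kappa\epsilon^2\}\,2^L/N$. As $2^L\le N$, we have $z\le\kappa\epsilon^2$, and so $\eta_l\le y^{l+1}e^{-z}$.

Let $E_0$ be the event that one of the first $2^L$ draws is $\epsilon/2$-best. Then

$$
\mathbb P(E_0)\ge1-(1-m/N)^{2^L}\ge1-e^{-z}.
$$

On $E_0$, follow the route of the earliest such draw. It is determined by $\mathcal F_0$ and reaches the final match by Lemma 4.3. Let $E_{l+1}$ be the event that $E_l$ occurs and the level-$l$ match on this route is accurate. Since $E_l\in\mathcal F_l$, Lemma 4.5 gives

$$
\mathbb P(E_{l+1})\ge(1-\eta_l)^3\,\mathbb P(E_l).
$$

Lemma 4.6, with $u=y^{l+1}$ and $\theta_lz$ in place of $z$, now gives $\mathbb P(E_l)\ge1-e^{-\theta_lz}$ by induction on $l$.

On $E_{L+1}$ we have $\mu_1-\mu_{a_T}<\epsilon$ by (4). The error probability is therefore at most $e^{-\theta(\epsilon)z}$, and $2^L\ge T/122$ by Lemma 4.4. ∎

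**Proof of Corollary 4.2.** For $\epsilon\ge1$, use $\theta(\epsilon)\ge\theta(1)$. For $\epsilon<1$, the bound is at least $1$ once $c\le(\ln2)/122$, because $T\le122N$. ∎

## Appendix B Proofs of Section 4.5

### B.1 Proposition 4.7

**(a)** Let arm $1$ always pay $2\epsilon$, let arms $2,\dots,m$ always pay $7\epsilon/4$, and let the remaining *bad* arms be standard Gaussian. Then $N_\epsilon=N_{\epsilon/2}=m$ and $c_0\le T\le N-m$. Returning a bad arm is an error.

The first $T$ arms of the ordering are all bad with probability at least $(1-2m/N)^T\ge e^{-4mT/N}$. This gives the first lower bound.

For the second, suppose that the first draw is bad and that, for each $l\le L$, the first arm to enter level $l$ scores above $2\epsilon$. The winner of match $(l,1)$ then scores above $2\epsilon$, so it is bad. For $l<L$ it is the first arm to enter level $l+1$, and for $l=L$ it is $a_T$.

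A standard Gaussian exceeds $x\ge0$ with probability at least $e^{-x^2-2}$, as one sees by integrating its density over $[x,x+1]$. Conditioning successively on $\mathcal F_0,\dots,\mathcal F_L$, the event just described has probability at least

$$
\frac34\prod_{l=0}^Le^{-4\epsilon^2n_l-2}\ge e^{-C(1+\epsilon^2)r^L}.
$$

Finally, $r^L=(2^L)^\gamma\le T^\gamma$ by Lemma 4.3.

**(b)** Take $T=500$ and $N=1000$, so that $L\ge3$ by Lemma 4.4. For $\epsilon<1/3$, let arm $1$ be Bernoulli with mean $3\epsilon$ and let all other arms always pay $\epsilon$. Then $N_\epsilon=1$ and the data-poor condition holds.

B3 succeeds only if it returns arm $1$. That arm must then be promoted from levels $0$, $1$ and $2$, which requires a nonzero score at each. So the success probability is at most $n_0n_1n_2(3\epsilon)^3$. With a fixed constant $c$, (2) would make it at least $1-e^{-c\epsilon^2/2}$. This is impossible as $\epsilon\to0$. ∎

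### B.2 Theorem 4.8

By Lemma 4.3, the routes of the first $2^L$ draws form a deterministic tree. Its root is the final match, and we regard the $2^L$ draws as its leaves. Let $w(v)$ be the number of leaves below a vertex $v$, with $w=1$ at a leaf.

**Step 1: A match $v$ at level $l$ has $w(v)\le9\cdot2^l$.**

Put $D_l=\{v\}$. For $i<l$, let $D_i$ be the set of played matches at level $i$ whose parents lie in $D_{i+1}$. The parent map preserves order, so each $D_i$ consists of consecutive matches. Write $h_i=|D_i|$. Fix $i<l$ and put $d=l-i$, so that $h_i\le3^d$.

Suppose $h_i\ge1$, and consider the period from the play of the first match of $D_i$ to the play of the last, inclusive. Let $b_j$ count the arrangements of $\mathrm{Box}(i,j)$ in this period. Then $b_0=h_i$, and $3b_{j+1}\ge b_j-3$ because a box holds at most three arms. Hence $b_j\ge3^{-j}h_i-3/2$.

The matches of $D_{i+1}$ are consecutive, so every arm entering level $i+1$ in this period joins one of them. Therefore

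$$
3h_{i+1}\ge\sum_{j=0}^db_j\ge\tfrac32h_i(1-3^{-d-1})-\tfrac32d\ge\tfrac32\big(h_i-\tfrac13-d\big).
$$

By integrality, $h_i\le2h_{i+1}+d$, which also holds if $h_i=0$. It follows that $h_0\le2^l\big(1+\sum_{d\ge1}d2^{-d}\big)=3\cdot2^l$, and $w(v)\le3h_0$.

**Step 2: Choice of tolerances.**

Put

$$
B_l=\kappa\epsilon^2r^L2^{l-L},\qquad\eta_l=y^{l+1}e^{-B_l},\qquad\lambda=\min\{m/N,\ B_0/9\}.
$$

By Step 1, $\lambda w(v)\le B_l$ for every match $v$ at level $l$. Moreover,

$$
t_l\le\epsilon\sqrt{2\kappa}\,\Big(\sqrt{(l+1)r^{-l}}+(r/2)^{(L-l)/2}\Big).
$$

Both terms in parentheses have bounded sums over $0\le l\le L$. So $2\sum_{l\le L}t_l\le\epsilon/2$ for a small absolute $\kappa$.

**Step 3: Reduction to independent matches.**

Let $p_l=(1-\eta_l)^3$. Attach an independent uniform variable $U_v\in[0,1]$ to each match $v$ of the tree. Call a match $v$ at level $l$ *open* if it is accurate and

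$$
U_v\le p_l\big/\mathbb P(v\text{ is accurate}\mid\mathcal F_l).
$$

The ratio is at most $1$ by Lemma 4.5. Distinct matches at one level contain distinct arms. So, given $\mathcal F_l$ and the uniform variables of lower levels, the matches at level $l$ are open independently, each with probability exactly $p_l$. Consequently all matches are open independently of one another and of the ordering of the arms.

Let $Z$ count the leaves whose routes are entirely open. By (4), an error requires that none of these draws be $\epsilon/2$-best. Conditioning on the set of open matches gives

$$
\mathbb P(\mu_1-\mu_{a_T}>\epsilon)\le\mathbb E\,(1-m/N)^Z\le\mathbb E\,e^{-\lambda Z}.
$$

**Step 4: Induction up the tree.**

Put $Z_v=1$ at a leaf. At a match, put $Z_v=\mathbf 1\{v\text{ open}\}\sum_{v'}Z_{v'}$, where $v'$ runs over the children of $v$. At the root, $Z_v=Z$. We claim that a match $v$ at level $l$ satisfies

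$$
\mathbb E\,e^{-\lambda Z_v}\le e^{-\theta_{l+1}\lambda w(v)}.
$$

The same statement holds for leaves, regarded as level $-1$. For the induction step, independence gives

$$
1-\mathbb E\,e^{-\lambda Z_v}=p_l\Big(1-\prod_{v'}\mathbb E\,e^{-\lambda Z_{v'}}\Big)\ge(1-\eta_l)^3\big(1-e^{-\theta_l\lambda w(v)}\big).
$$

Since $\theta_l\lambda w(v)\le B_l$, Lemma 4.6 with $u=y^{l+1}$ proves the claim.

At the root $w=2^L$, so

$$
\mathbb P(\mu_1-\mu_{a_T}>\epsilon)\le\exp\big\{-\theta(\epsilon)\min\{m2^L/N,\ \kappa\epsilon^2r^L/9\}\big\}.
$$

Lemma 4.4 gives $2^L\ge T/122$ and $r^L\ge(T/122)^\gamma$, which completes the proof. ∎
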